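# Dual-Bounded Generation with Continuous Variables: Approximating the Extreme Solutions of a Monotone Mixed-Integer System

Claude

*Autonomous unpublished manuscript*

## Abstract

The solutions of a non-negative system $Ax\ge b$ in integer and continuous variables are generated by finitely many extreme solutions. These are the minimal solutions if all variables are integer, and the minimal vertices of a polytope if all are continuous. For every fixed $\varepsilon>0$ we give a deterministic quasi-polynomial algorithm for the following task. Given a rational system and some of its solutions, it either finds a new extreme solution, or certifies that the given solutions generate every solution once its continuous components are multiplied by $1+\varepsilon$. The number of continuous variables and the range of the coefficients are unrestricted.

The proof has two parts. We show that such systems are polynomially dual-bounded up to the factor $1+\varepsilon$, although their exact duals can be exponentially large. We then extend quasi-polynomial hypergraph dualization to an approximate test for blocking pairs with integer and real coordinates. If convex combinations are also allowed in general integer variables, the problem becomes NP-hard for every fixed $\varepsilon$.

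## 1 Introduction

Let $[n]=\{1,\dots,n\}$ be partitioned into a set $I$ of integer coordinates and a set $J$ of continuous ones. We study the system

$$Ax\ge b,\qquad 0\le x\le c,\qquad x_j\in\mathbb Z\ \ (j\in I), \tag{1}$$

where $A$ is a non-negative $r\times n$ matrix, all data are rational, and $c_I$ is integral. Put

$$\mathcal D=\{x\in\mathbb R^n_+\mid x_I\text{ integral},\ x_I\le c_I\},\qquad \mathcal P=\{x\in\mathcal D\mid A(x\wedge c)\ge b\},$$

where $\wedge$ is the componentwise minimum. Thus $\mathcal P$ consists of the points of $\mathcal D$ that dominate a solution. For each integer part $u$, the section $\mathcal P(u)=\{z\in\mathbb R^J_+\mid (u,z)\in\mathcal P\}$ is an upward closed polyhedron.

A solution $x$ is *extreme* if $x_J$ is a vertex of $\mathcal P(x_I)$ and no integer component of $x$ can be decreased without violating (1). The extreme solutions form a finite set $\mathcal E$. A finite set $\mathcal X$ of solutions *generates* the set

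$$\mathcal X^+=\big\{x\in\mathcal D\ \big|\ x_J\in\operatorname{conv}\{v_J\mid v\in\mathcal X,\ v_I\le x_I\}+\mathbb R^J_+\big\}.$$

By Lemma 1 below, $\mathcal X^+=\mathcal P$ exactly when $\mathcal X\supseteq\mathcal E$.

Write $\tau\circ x=(x_I,\tau x_J)$. We call $\mathcal X$ an *$\varepsilon$-generator* if $(1+\varepsilon)\circ x\in\mathcal X^+$ for all $x\in\mathcal P$. The error is relative in each continuous coordinate, and there is no error in the integer coordinates. Our subject is the following problem.

**GEN$_\varepsilon(A,b,c,\mathcal X)$:** *Given a system (1) and a finite set $\mathcal X$ of its solutions, either find an extreme solution outside $\mathcal X^+$, or conclude correctly that $\mathcal X$ is an $\varepsilon$-generator.*

Starting from $\mathcal X=\emptyset$, at most $|\mathcal E|+1$ calls produce an $\varepsilon$-generator contained in $\mathcal E$. Such a list serves many objectives at once. If $f\ge0$ is non-decreasing on $\mathcal D$ and concave in $x_J$, then for every solution $x$,

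$$\min_{v\in\mathcal X}f(v)\le f((1+\varepsilon)\circ x)\le(1+\varepsilon)f(x).$$

Several problems from the literature are special cases.

If $J=\emptyset$, then $\varepsilon$ plays no role and $\mathcal E$ is the family of minimal integer solutions. Boros, Elbassioni, Gurvich, Khachiyan and Makino [6] generate this family in incremental quasi-polynomial time. They bound the number of maximal infeasible vectors by $rn|\mathcal E|$, and they extend the hypergraph dualization algorithm of Fredman and Khachiyan [13] to integer boxes. Their method has since been applied to many nonlinear constraints in integer variables; see [11]. Hypergraph dualization of size $N$ is now known to be solvable in time $N^{O(\sqrt{\log N/\log\log N})}$ [12], and this is optimal under the Exponential Time Hypothesis [18].

If $I=\emptyset$, then $\mathcal E$ is the vertex set of the polyhedron $\mathcal P$. This case includes vertex enumeration for every polytope given with a non-degenerate vertex. Such a polytope can be written as $\{x\ge0\mid Gx\le\mathbf 1\}$. For large $M$, the projective map $x\mapsto x/(M\sum_jx_j-1)$ sends its non-zero vertices onto the vertices of

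$$\Big\{x\ge0\ \Big|\ \sum_j(M-g_{ij})x_j\ge1\text{ for all }i\Big\}.$$

Vertex enumeration is output-polynomial for non-degenerate systems [4] and for 0/1-polytopes [7], and it is NP-hard for general unbounded polyhedra [17]. For degenerate polytopes the classical methods are not output-polynomial [3], and to our knowledge no output quasi-polynomial method has been published. Approximate vertex enumeration is studied in [21], mainly in dimensions two and three.

If all integer variables are binary, then $\mathcal E$ is the vertex set of the mixed-integer hull plus $\mathbb R^n_+$. Exact and approximate descriptions of such hulls are studied in multi-objective optimization [5, 9, 22]. The bounds there are for a fixed number of objectives, which here means fixed $n$.

Our main result covers all of these cases, with the dimension as part of the input. Throughout, $L$ denotes the binary length of the input.

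**Theorem 1** *For every rational system (1) with $A\ge0$ and every $0<\varepsilon\le1$, problem GEN$_\varepsilon(A,b,c,\mathcal X)$ can be solved deterministically in time*

$$t^{O(\varepsilon^{-7}\log^2t)}\operatorname{poly}(L),\qquad t=\max\{2,n,r,|\mathcal X|\}.$$

For fixed $\varepsilon$, an $\varepsilon$-generator contained in $\mathcal E$ can therefore be computed in incremental quasi-polynomial time. The algorithm needs no advance bound on $|\mathcal E|$, and the sizes of the coefficients do not enter the exponent. Since hypergraph dualization is a special case, polynomial time is impossible under the Exponential Time Hypothesis [18]. For $J=\emptyset$ our exponent is larger than that of [6]. We do not obtain the exact case $\varepsilon=0$ with continuous variables.

## 2 Approximately Dual-Bounded Systems

We assume from now on that $c$ solves (1) and that $0$ does not, since otherwise the problem is trivial. As in [6], one could also allow infinite bounds. An infinite $c_j$ may be replaced by any non-negative integer that is at least $b_i/a_{ij}$ whenever $a_{ij}>0$.

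We need dual objects that include both infeasible integer vectors and valid linear inequalities. For $x,y\in\mathcal D$ define

$$x\cdot y=\sum_{j\in J}x_jy_j,\qquad
\langle x,y\rangle=\begin{cases}x\cdot y&\text{if }x_I+y_I\le c_I,\\ \infty&\text{otherwise.}\end{cases}$$

The dot always refers to the continuous coordinates only. The pairing $\langle x,y\rangle$ is symmetric and non-decreasing, and $\langle\tau\circ x,y\rangle=\tau\langle x,y\rangle$ for $\tau>0$. The *blocker* of $\mathcal A\subseteq\mathcal D$ is

$$\mathcal A^*=\{y\in\mathcal D\mid\langle v,y\rangle\ge1\text{ for all }v\in\mathcal A\}.$$

A vector $y\in\mathcal P^*$ encodes the valid implication "if $x_I\le c_I-y_I$, then $y\cdot x\ge1$". When $y_J=0$, it says that the integer part $c_I-y_I$ is infeasible.

**Lemma 1** *Let $\mathcal X$ be a finite set of solutions of (1).*

*(i) $\mathcal X^{**}=\mathcal X^+\subseteq\mathcal P$, and membership in $\mathcal X^+$ can be tested in polynomial time.*

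*(ii) From a rational point of $\mathcal P\setminus\mathcal X^+$ one can compute in polynomial time an extreme solution outside $\mathcal X^+$. In particular, such a solution exists whenever $\mathcal X^+\ne\mathcal P$.*

*(iii) An extreme solution belongs to $\mathcal X^+$ only if it belongs to $\mathcal X$.*

With continuous variables, $\mathcal P$ need not have a short exact dual description. Take $I=\emptyset$, $c=\mathbf 1$ and the single inequality $x_1+\dots+x_n\ge n-1$. There are $n$ extreme solutions, but $\mathcal P$ is described by $x\ge0$ and the inequalities

$$\sum_{j\in S}x_j\ge|S|-1,\qquad S\subseteq[n],\ |S|\ge2.$$

None of these is redundant: the vector equal to $1-1/(|S|-1)$ on $S$ and to $n$ elsewhere violates only the inequality for $S$. A small relative error restores a polynomial bound.

**Theorem 2** *Let $\mathcal X$ be a non-empty finite set of solutions of (1), let $k\ge2$ be an integer, and put $\theta=k/(k-1)$. In time $t^{O(k)}\operatorname{poly}(L)$ one can construct a set $\mathcal Y\subseteq\mathcal P^*$ with*

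$$|\mathcal Y|\le4rn^2|\mathcal X|^{k+1}$$

*and the following property. From any $x\in\mathcal Y^*$ with $\theta\circ x\notin\mathcal P$ one obtains a point of $\mathcal P\setminus\mathcal X^+$, in polynomial time if $x$ is rational. In particular, for $\mathcal X=\mathcal E$,*

$$\theta\circ\mathcal Y^*\subseteq\mathcal P\subseteq\mathcal Y^*.$$

Our definition of $\mathcal X^+$ takes convex combinations only in the continuous coordinates. For binary variables this restriction changes nothing. For general integer variables it is essential.

**Proposition 1** *Fix $\varepsilon>0$. Let $J=\emptyset$, let $Q$ be the convex hull of the solutions of (1) plus $\mathbb R^n_+$, and let $\mathcal X$ be a set of vertices of $Q$. It is NP-hard to distinguish the case that $\mathcal X$ contains all vertices of $Q$ from the case that $(1+\varepsilon)Q\not\subseteq\operatorname{conv}\mathcal X+\mathbb R^n_+$.*

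**Proof.** Given a hypergraph $\mathcal H$ on $[n]$ and an integer $M$, it is NP-hard to distinguish whether its smallest transversal has size at least $M$ or less than $M/(1+\varepsilon)$ [10]. We may assume that no single element is a transversal. Take $c=M\mathbf 1$ and the inequalities

$$M\sum_{j\in H}x_j+\sum_{j\notin H}x_j\ge M,\qquad H\in\mathcal H.$$

The multiples $M\mathbf e^j$ of the unit vectors are the lowest solutions on the coordinate axes, so they are vertices of $Q$. Let them form $\mathcal X$. Then $\operatorname{conv}\mathcal X+\mathbb R^n_+=\{x\ge0\mid\sum_jx_j\ge M\}$. Every transversal gives a binary solution, and every solution with $\sum_jx_j<M$ is supported on a transversal. The two cases for $\mathcal H$ therefore give the two cases in the statement. $\square$

The non-negativity of $A$ cannot simply be dropped either, even when $I=\emptyset$. The vertices of the hard polyhedra in [17] are supported on the negative cycles of a digraph. No cycle contains another, so an approximation within any finite factor has to list all of them.

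## 3 Blocking Pairs and Dualization

Let $\mathcal A,\mathcal B\subseteq\mathcal D$ be finite and non-empty, and suppose that

$$\langle v,w\rangle\ge1\qquad\text{for all }v\in\mathcal A,\ w\in\mathcal B. \tag{2}$$

Define

$$\gamma(\mathcal A,\mathcal B)=\inf\{\langle x,y\rangle\mid x\in\mathcal B^*,\ y\in\mathcal A^*\}.$$

If $J=\emptyset$, then $\gamma$ is $0$ or $\infty$, and deciding which is the dualization problem in an integer box [6]. If $I=\emptyset$, then $\gamma\ge1$ is the width-length inequality, which characterizes blocking pairs of polyhedra [15, 19]. It asserts that a polyhedron given by inequalities lies in a polyhedron given by generators. General containment questions of this kind are coNP-complete [14]. We consider a version with a gap, for rational $0<\beta\le1$ and $0<\varepsilon<1$.

**DUAL$_\varepsilon(\mathcal A,\mathcal B,\beta)$:** *Given $\mathcal A$ and $\mathcal B$ satisfying (2), either find $x\in\mathcal B^*$ and $y\in\mathcal A^*$ with $\langle x,y\rangle<\beta$, or conclude correctly that $\gamma(\mathcal A,\mathcal B)\ge(1-\varepsilon)\beta^3$.*

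Theorem 2 reduces generation to this problem.

**Theorem 3** *Let $0<\varepsilon\le1$ and $k=\lceil8/\varepsilon\rceil$. Problem GEN$_\varepsilon(A,b,c,\mathcal X)$ reduces to at most one instance of DUAL$_{1/k}$, with $|\mathcal A|+|\mathcal B|=t^{O(k)}$. The additional time is polynomial in $t^k$, $L$ and the length of the answer.*

**Theorem 4** *For rational $\mathcal A,\mathcal B$ satisfying (2), problem DUAL$_\varepsilon(\mathcal A,\mathcal B,\beta)$ can be solved deterministically in time*

$$N^{O(\varepsilon^{-4}\log^2(N/\varepsilon))}\operatorname{poly}(L),\qquad N=n+|\mathcal A|+|\mathcal B|.$$

Theorem 1 follows by substituting $N=t^{O(k)}$ and the accuracy $1/k$. Some power of $\beta$ has to be lost in the definition of DUAL.

**Proposition 2** *For every fixed rational $0<\beta<1$, it is NP-hard to distinguish $\gamma=\beta^2$ from $\gamma=\beta$ under condition (2), even if $|J|=1$.*

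**Proof.** Let $\mathcal H$ be a non-empty hypergraph on $I$ with non-empty edges, and let $c_I=\mathbf 1$. Let $\mathcal A=\mathcal B$ consist of $(0,1/\beta)$ and the vectors $(\chi^H,1)$ for $H\in\mathcal H$, where $\chi^H$ is the characteristic vector. Then (2) holds. A vector $x$ lies in $\mathcal A^*$ exactly when $x_J\ge1$, or when $x_J\ge\beta$ and $x_I$ represents a transversal. So $\gamma=\beta^2$ if $\mathcal H$ has two disjoint transversals, and $\gamma=\beta$ otherwise. Deciding this is the NP-complete set splitting problem [16]. $\square$

The proof of Theorem 4 keeps the dichotomy of Fredman and Khachiyan [13]: either some coordinate is frequent and gives a good branching step, or a random bipartition of the coordinates gives a witness. The difficulty is that a real coordinate can take many values, on unrelated scales. For the same reason, sampling arguments for bilinear problems with bounded entries [1, 20] do not apply directly.

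We cut each coordinate at a quantile. The parts below the quantiles are controlled by multiplicative weights [2], a tool also used for Boolean duality in [12]. The parts above them are divided at random between $x$ and $y$, which removes their product from $\langle x,y\rangle$.

Theorem 2 is proved in Section 4, Lemma 1 and Theorem 3 in Section 5, and Theorem 4 in Section 6.

## 4 Proof of Theorem 2

Each member of $\mathcal Y$ comes from one row of (1), by bounding the integer part and setting some continuous variables to their upper bounds. Residual inequalities of this kind are familiar from knapsack covering [8]. The task is to choose few of them. For the integer part we adapt the prefix argument of [6, Lemma 1].

### 4.1 The dual family

Fix a row $i$, and order $I$ so that the coefficients $a_{ij}$ are non-increasing. For $v\in\mathcal X$ and $l\in I$ with $v_l>0$, define an integer part $u(v,l)$ by

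$$u(v,l)_j=\begin{cases}v_j&\text{if $j$ precedes $l$},\\ v_l-1&\text{if }j=l,\\ c_j&\text{if $j$ follows $l$}.\end{cases}$$

Let $\mathcal U_i$ consist of these vectors and $c_I$. Let $\mathcal S$ consist of the empty set and all sets

$$\{j_0\}\cup\{j\in J\mid\min(v^1_j,\dots,v^k_j)<c_j\},\qquad j_0\in J,\quad v^1,\dots,v^k\in\mathcal X.$$

For $u\in\mathcal U_i$ and $S\in\mathcal S$, put

$$R(i,u,S)=b_i-\sum_{j\in I}a_{ij}u_j-\sum_{j\in J\setminus S}a_{ij}c_j.$$

Whenever $R=R(i,u,S)$ is positive, we include in $\mathcal Y$ the vector $y=y(i,u,S)$ given by

$$y_I=c_I-u,\qquad y_j=a_{ij}/R\ \ (j\in S),\qquad y_j=0\ \ (j\in J\setminus S).$$

If $x\in\mathcal P$ and $x_I\le u$, then row $i$ gives $\sum_{j\in S}a_{ij}x_j\ge R$. Hence $\mathcal Y\subseteq\mathcal P^*$. Moreover,

$$|\mathcal Y|\le r(n|\mathcal X|+1)(n|\mathcal X|^k+1)\le4rn^2|\mathcal X|^{k+1}.$$

The next lemma explains the choice of $\mathcal S$.

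**Lemma 2** *Let $\bar z$ be a convex combination of vectors $v_J$ with $v\in\mathcal X$, and let $j_0\in J$. For every row $i$ there is a set $S\in\mathcal S$ containing $j_0$ such that $\bar z_j<c_j$ for all $j\in S\setminus\{j_0\}$ and*

$$k\sum_{j\in J\setminus S}a_{ij}(c_j-\bar z_j)\le\sum_{j\in S}a_{ij}\bar z_j. \tag{3}$$

**Proof.** Draw $v^1,\dots,v^k$ independently, using the coefficients of the convex combination as probabilities. Let $S_0=\{j\in J\mid\min_h v^h_j<c_j\}$ and $p_j=\Pr\{v^1_j<c_j\}$. Then $c_j-\bar z_j\le p_jc_j$ and $\bar z_j\ge(1-p_j)c_j$.

The probability that $j\in S_0$ is at least the probability $kp_j(1-p_j)^{k-1}$ that exactly one sample is below $c_j$. Therefore

$$k(c_j-\bar z_j)\Pr\{j\notin S_0\}\le kc_jp_j(1-p_j)^k\le\bar z_j\Pr\{j\in S_0\}.$$

Multiplying by $a_{ij}$ and summing shows that (3) holds for $S_0$ in expectation. It thus holds for some outcome of positive probability. For that outcome, every $j\in S_0$ has $p_j>0$, and hence $\bar z_j<c_j$. Adding $j_0$ to $S_0$ preserves (3). $\square$

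### 4.2 Finding a missing point

Let $x\in\mathcal Y^*$ with $\theta\circ x\notin\mathcal P$, and put $z=(\theta x_J)\wedge c_J$. Then $(x_I,z)$ is infeasible. Using binary search in one coordinate after another, extend $x_I$ to a maximal $u\le c_I$ for which $(u,z)$ is infeasible. Choose a row $i$ as follows.

*Case 1.* If $(u,c_J)$ is infeasible, let $i$ be a row that it violates.

*Case 2.* Otherwise let $\hat z$ be the first point on the segment from $z$ to $c_J$ for which $(u,\hat z)$ is feasible. Let $i$ be a row that is violated at $(u,z)$ and tight at $(u,\hat z)$.

In both cases $(u,z)$ violates row $i$. If $u\ne c_I$, let $l$ be the last index, in the order of row $i$, with $u_l<c_l$. By the maximality of $u$, the point $(u+\mathbf e^l,z)$ is feasible.

The algorithm tests $(u+\mathbf e^l,z)$ and $(u,\hat z)$, whichever are defined, for membership in $\mathcal X^+$. Suppose that it finds no point outside $\mathcal X^+$. We derive a contradiction.

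First we show that $u\in\mathcal U_i$. This is clear if $u=c_I$. Otherwise $(u+\mathbf e^l,z)\in\mathcal X^+$. By averaging, some $v\in\mathcal X$ satisfies

$$v_I\le u+\mathbf e^l,\qquad\sum_{j\in J}a_{ij}v_j\le\sum_{j\in J}a_{ij}z_j.$$

Since $v$ satisfies row $i$ and $(u,z)$ does not, we have $\sum_{j\in I}a_{ij}(v_j-u_j)>0$. This forces $v_l=u_l+1$. It also forces $v_j=u_j$ for every $j$ preceding $l$, because $a_{ij}\ge a_{il}$ for those $j$. Finally $u_j=c_j$ for every $j$ following $l$. Thus $u=u(v,l)$.

In Case 1 we have $R(i,u,\emptyset)>0$ and $\langle x,y(i,u,\emptyset)\rangle=0$. This contradicts $x\in\mathcal Y^*$.

In Case 2, the point $\hat z$ dominates a convex combination $\bar z$ of vectors $v_J$ with $v\in\mathcal X$ and $v_I\le u$. The point $(u,\bar z)$ is feasible and row $i$ is tight at $(u,\hat z)$. Hence $\bar z_j=\hat z_j$ whenever $a_{ij}>0$.

Since $(u,z)$ violates row $i$, some $j_0\in J$ has $a_{ij_0}>0$ and $z_{j_0}<\hat z_{j_0}$. Take $S$ from Lemma 2. Every $j\in S$ with $a_{ij}>0$ has $z_j<c_j$, and so $\theta x_j=z_j\le\bar z_j$. This inequality is strict for $j_0$. Using tightness and then (3), we get

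$$R(i,u,S)=\sum_{j\in S}a_{ij}\bar z_j-\sum_{j\in J\setminus S}a_{ij}(c_j-\bar z_j)\ \ge\ \frac1\theta\sum_{j\in S}a_{ij}\bar z_j\ >\ \sum_{j\in S}a_{ij}x_j.$$

Thus $R(i,u,S)>0$ and $\langle x,y(i,u,S)\rangle<1$, again contradicting $x\in\mathcal Y^*$.

The last assertion of the theorem follows because $\mathcal E^+=\mathcal P$ by Lemma 1. $\square$

## 5 Generating Extreme Solutions

**Proof of Lemma 1.** (i) The inclusion $\mathcal X^+\subseteq\mathcal P$ follows from $A\ge0$ and the convexity of the sections. Membership in $\mathcal X^+$ is a linear program.

Let $x\in\mathcal X^+$ and $y\in\mathcal X^*$, with $\langle x,y\rangle$ finite. Every $v\in\mathcal X$ with $v_I\le x_I$ has $v\cdot y=\langle v,y\rangle\ge1$, so $x\cdot y\ge1$. Hence $\mathcal X^+\subseteq\mathcal X^{**}$.

Conversely, let $x\in\mathcal D\setminus\mathcal X^+$. Linear programming duality gives $y_J\ge0$ such that $x\cdot y<1$, while $v\cdot y\ge1$ for all $v\in\mathcal X$ with $v_I\le x_I$. If there are no such $v$, take $y_J=0$. With $y_I=c_I-x_I$ we obtain

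$$y\in\mathcal X^*,\qquad\langle x,y\rangle<1. \tag{4}$$

(ii) Let $x\in\mathcal P\setminus\mathcal X^+$, and take $y$ as in (4). Among the minimizers of $\sum_{j\in J}y_jz_j$ over $\mathcal P(x_I)$, let $z$ be the lexicographically smallest. It is a vertex of $\mathcal P(x_I)$ and satisfies $z\le c_J$, so it can be found by linear programming over (1) with $x_I$ fixed.

Decrease $x_I$ coordinate by coordinate to a minimal $u$ for which $(u,z)$ is feasible. Since $\mathcal P(u)\subseteq\mathcal P(x_I)$, the point $z$ is also a vertex of $\mathcal P(u)$. So $(u,z)$ is extreme. Its pairing with $y$ is below 1, so it lies outside $\mathcal X^+$.

(iii) Let $x$ be extreme, and suppose that $x_J$ dominates a convex combination of vectors $v_J$ with $v\in\mathcal X$ and $v_I\le x_I$. All these vectors lie in the upward closed polyhedron $\mathcal P(x_I)$, of which $x_J$ is a vertex. Hence $v_J=x_J$ for every $v$ with a positive coefficient. The minimality of $x_I$ then gives $v=x$. $\square$

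**Proof of Theorem 3.** By Lemma 1(ii), it is enough to find a point of $\mathcal P\setminus\mathcal X^+$ or to certify that $\mathcal X$ is an $\varepsilon$-generator. If $\mathcal X=\emptyset$, take the point $c$. Otherwise construct $\mathcal Y$ as in Theorem 2. If $\mathcal Y=\emptyset$, apply that theorem to $x=0$.

In the remaining case, $\mathcal X$ and $\mathcal Y$ satisfy (2). Solve DUAL$_{1/k}(\mathcal X,\mathcal Y,\beta)$ with $\beta=1/\theta=1-1/k$.

Suppose that it returns $x\in\mathcal Y^*$ and $y\in\mathcal X^*$ with $\langle x,y\rangle<\beta$. Then $\langle\theta\circ x,y\rangle<1$, so $\theta\circ x\notin\mathcal X^+$. If $\theta\circ x\in\mathcal P$, this is the required point. If not, Theorem 2 supplies one.

Otherwise we learn that

$$\gamma(\mathcal X,\mathcal Y)\ge(1-1/k)^4\ge1-\varepsilon/2\ge1/(1+\varepsilon).$$

Every $x\in\mathcal P$ lies in $\mathcal Y^*$. Hence $(1+\varepsilon)\circ x\in\mathcal X^{**}=\mathcal X^+$. $\square$

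## 6 Dualization in Products of Chains and Half-Lines

Fix an instance of DUAL$_\varepsilon(\mathcal A,\mathcal B,\beta)$, and set

$$\delta=\frac1{\lceil13/\varepsilon\rceil},\qquad d=\Big\lceil\log_2\frac{4N}\delta\Big\rceil,\qquad\kappa=\frac{\delta^2}{4d},\qquad\eta=\delta^2\kappa,\qquad T=\frac d\eta=\frac{4d^2}{\delta^4}.$$

Let $x\oplus x'$ be the componentwise maximum on $I$ and the sum on $J$. Then

$$\langle x\oplus x',y\rangle=\langle x,y\rangle+\langle x',y\rangle.$$

All constructions below are symmetric in $\mathcal A$ and $\mathcal B$. We describe them for $\mathcal A$, and mark their counterparts for $\mathcal B$ with a prime.

### 6.1 Tests and weights

The algorithm keeps a list of vectors from $\mathcal D$, called *tests* for $\mathcal A$. The list gives each $v\in\mathcal A$ the weight

$$\omega(v)=\prod_{m\text{ in the list}}\big(1-\min\{\delta,\langle m,v\rangle\}\big).$$

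Let $\lambda$ be the probability distribution on $\mathcal A$ proportional to $\omega$. A further test $m$ is *useful* for a point $x\in\mathcal D$ if

$$\mathbb E_{v\sim\lambda}\min\{\delta,\langle m,v\rangle\}\ge\langle m,x\rangle+\eta. \tag{5}$$

This notion is used only in the analysis. Many useful tests add up to a vector that separates $x$ from $\mathcal A$.

**Lemma 3** *Suppose that the list consists of $T$ tests, each useful for $x$ when it was appended, and let $M$ be their $\oplus$-sum. Then $\langle M,x\rangle$ is finite, and*

$$\langle M,v\rangle>(1-\delta)\langle M,x\rangle\qquad\text{for all }v\in\mathcal A.$$

**Proof.** Finiteness follows from (5). Appending a useful test $m$ multiplies the total weight by at most $\exp(-\langle m,x\rangle-\eta)$. Since $T\eta=d>\ln|\mathcal A|$, the final total weight is less than $\exp(-\langle M,x\rangle)$.

On the other hand, $1-a\ge\exp(-a/(1-\delta))$ for $0\le a\le\delta$. Hence $\omega(v)\ge\exp(-\langle M,v\rangle/(1-\delta))$ for each $v$. Comparing the two bounds proves the claim. $\square$

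### 6.2 The algorithm

For $j\in[n]$, let $q_j$ be the largest number with $\lambda\{v_j\ge q_j\}\ge\kappa$. It is one of the values $v_j$, and $\lambda\{v_j>q_j\}<\kappa$. Define the *bulk* $h\in\mathcal D$ by

$$h_j=q_j\ \ (j\in I),\qquad h_j=\mathbb E_\lambda\min\{v_j,q_j\}\ \ (j\in J).$$

Then

$$h_j\ge\kappa q_j\qquad\text{for all }j. \tag{6}$$

The list of tests for $\mathcal B$ gives $\lambda'$, $q'$ and $h'$ in the same way. For $v\in\mathcal A$, put

$$\sigma(v)=\langle h',v\rangle-h'\cdot(v\wedge q)\in[0,\infty].$$

Call $v$ *cheap* if $\sigma(v)\le\beta/\kappa$. Define the *tail* $s\in\mathbb R^J_+$ by

$$s_j=\mathbb E_\lambda\big[(v_j-q_j)_+\,\mathbf 1\{v\text{ is cheap}\}\big].$$

Cheap members of $\mathcal B$ and the tail $s'$ are defined symmetrically.

A vector $\xi\in\{0,1\}^n$ gives a pair $x^\xi,y^\xi\in\mathcal D$ as follows.

| | $x^\xi_j$ | $y^\xi_j$ |
|---|---|---|
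| $j\in I,\ \xi_j=1$ | $c_j-h'_j$ | $h'_j$ |
| $j\in I,\ \xi_j=0$ | $h_j$ | $c_j-h_j$ |
| $j\in J,\ \xi_j=1$ | $h_j+2s_j$ | $h'_j$ |
| $j\in J,\ \xi_j=0$ | $h_j$ | $h'_j+2s'_j$ |

Fix a sample space $\Omega$ of at most $(2n)^{2d}$ vectors $\xi$ whose bits are unbiased and $2d$-wise independent. For example, take a field of order $2^\ell$ with $n<2^\ell\le2n$. Evaluate each polynomial of degree less than $2d$ at $n$ distinct points, and keep the first bit of each value.

The *admissible* tests for $\mathcal A$ are:

- **(T1)** $(c_j-q_j+1)\,\mathbf e^j$, for $j\in I$ with $q_j>0$;
- **(T2)** $(\delta/q_j)\,\mathbf e^j$, for $j\in J$ with $q_j>0$;
- **(T3)** $\frac{\delta\kappa}{2\beta}\circ h'$.

The following recursive procedure starts with both lists empty. To *try* a pair $(x,y)$ means to check whether $x\in\mathcal B^*$, $y\in\mathcal A^*$ and $\langle x,y\rangle<\beta$, and to halt with this pair if so.

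**Step 1.** Suppose that one list has length $T$, say the list for $\mathcal A$. Let $M$ be its $\oplus$-sum, and let $\rho=\min_{v\in\mathcal A}\langle M,v\rangle$. If $\rho>0$, put $y=\rho^{-1}\circ M\in\mathcal A^*$, where $\infty^{-1}=0$. Minimize $\langle x,y\rangle$ over $x\in\mathcal B^*$. This is a linear program, because we may fix $x_I=c_I-y_I$. Try the resulting pair, if there is one, and return from the call.

**Step 2.** For each $\xi\in\Omega$, try the pair $(1-\delta)^{-2}\circ x^\xi$, $(1-\delta)^{-2}\circ y^\xi$.

**Step 3.** For each admissible test for $\mathcal A$ or for $\mathcal B$, make a recursive call with that test appended to its list.

If no pair is accepted, report that $\gamma\ge(1-\varepsilon)\beta^3$.

### 6.3 Correctness and running time

When no useful test is available, the bulks lie essentially below the hidden witnesses. This bounds every term of $(h+s)\cdot(h'+s')$ except $s\cdot s'$.

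**Lemma 4** *Let $x,y\in\mathcal D$ satisfy $g:=(1-\delta)^{-2}\langle x,y\rangle\le\beta$. Suppose that no admissible test for $\mathcal A$ is useful for $x$, and no admissible test for $\mathcal B$ is useful for $y$. Then:*

*(a) $h_I+h'_I\le c_I$;*

*(b) the cheap vectors have probability at least $1-2\kappa$ under each of $\lambda$ and $\lambda'$;*

*(c) $h\cdot h'+s\cdot h'+h\cdot s'\le g+4\delta\beta$.*

**Proof.** Put $\hat x=(1-\delta)^{-1}\circ x$ and $\hat y=(1-\delta)^{-1}\circ y$, so that $\hat x\cdot\hat y=g$.

Let $j\in I$, and suppose that $x_j<q_j$. The test (T1) has pairing $0$ with $x$, and pairing $\infty$ with every $v$ such that $v_j\ge q_j$. It is useful because $\delta\kappa\ge\eta$. This is excluded, so $h_j\le x_j$.

Let $j\in J$ with $q_j>0$. Since (T2) is not useful, $\delta h_j/q_j<\delta x_j/q_j+\eta$. By (6),

$$h_j<x_j+\delta\kappa q_j\le x_j+\delta h_j.$$

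If $q_j=0$, then $h_j=0$. Together with the symmetric argument, this shows that

$$h\le\hat x,\qquad h'\le\hat y. \tag{7}$$

As $\langle x,y\rangle$ is finite, (a) follows. Moreover $\langle h',x\rangle$ is finite, and $h\cdot h'\le h'\cdot\hat x\le g\le\beta$.

The test (T3) is not useful either. Multiplying the negation of (5) by $2\beta/(\delta\kappa)$ gives

$$\mathbb E_\lambda\min\{2\beta/\kappa,\langle h',v\rangle\}<h'\cdot\hat x+2\delta\beta.$$

By (6), every $v$ satisfies $h'\cdot(v\wedge q)\le h'\cdot h/\kappa\le\beta/\kappa$. Consequently

$$\min\{2\beta/\kappa,\langle h',v\rangle\}\ge h'\cdot(v\wedge q)+\min\{\beta/\kappa,\sigma(v)\}.$$

For cheap $v$ we have $\sigma(v)=h'\cdot(v-q)_+$. Taking expectations, we obtain

$$h\cdot h'+s\cdot h'+\frac\beta\kappa\,\lambda\{v\text{ is not cheap}\}\le h'\cdot\hat x+2\delta\beta. \tag{8}$$

The right-hand side is at most $2\beta$. This and the symmetric bound prove (b).

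Finally, add (8) to its counterpart for $\mathcal B$ and subtract $h\cdot h'$. This gives

$$\begin{aligned}h\cdot h'+s\cdot h'+h\cdot s'&\le h'\cdot\hat x+h\cdot\hat y-h\cdot h'+4\delta\beta\\&=g-(\hat x-h)\cdot(\hat y-h')+4\delta\beta.\end{aligned}$$

The subtracted product is non-negative by (7), which proves (c). $\square$

Splitting the tails removes the term $s\cdot s'$. It costs little in feasibility, because each coordinate exceeds its quantile only rarely. This is the only place where condition (2) is used.

**Lemma 5** *Suppose that (a) and (b) hold, and that $h\cdot h'+s\cdot h'+h\cdot s'\le G$ for some $G>0$. Then some $\xi\in\Omega$ satisfies*

$$(1-\delta)^{-2}\circ x^\xi\in\mathcal B^*,\qquad(1-\delta)^{-2}\circ y^\xi\in\mathcal A^*,\qquad\langle x^\xi,y^\xi\rangle\le(1+\delta)G.$$

**Proof.** Choose $\xi$ uniformly from $\Omega$, and fix $w\in\mathcal B$. By (a) we have $x^\xi\ge h$. So if $\langle w,h\rangle=\infty$, then $\langle w,x^\xi\rangle=\infty$ for every $\xi$. Assume now that $w_I+h_I\le c_I$, and define

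$$\pi_j=\min\{\kappa,w_js_j\}\ \ (j\in J),\qquad\pi_j=\kappa\,\mathbf 1\{w_j>h'_j\}\ \ (j\in I).$$

If some $j\in I$ has $\pi_j>0$ and $\xi_j=1$, then $\langle w,x^\xi\rangle=\infty$. In all cases, therefore,

$$\langle w,x^\xi\rangle\ge Z:=w\cdot h+2\sum_{j\in[n]}\xi_j\pi_j.$$

We first bound $\mu:=\mathbb EZ=w\cdot h+\sum_j\pi_j$ from below. By (2), every $v\in\mathcal A$ satisfies

$$1\le w\cdot(v\wedge q)+\sum_{j\in J}\min\{1,w_j(v_j-q_j)_+\}+\sum_{j\in I}\mathbf 1\{w_j+v_j>c_j\}.$$

Multiply this inequality by $\mathbf 1\{v\text{ is cheap}\}$ and take the expectation under $\lambda$.

- The first term contributes at most $w\cdot h$.
- A term with $j\in J$ contributes at most $w_js_j$. It also contributes at most $\lambda\{v_j>q_j\}<\kappa$. So it contributes at most $\pi_j$.
- For $j\in I$, the event $w_j+v_j>c_j$ implies $v_j>q_j$, because $w_j+q_j\le c_j$. For cheap $v$ it also implies $w_j>h'_j$, because $v_j+h'_j\le c_j$. So this term too contributes at most $\pi_j$.

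By (b), it follows that $\mu\ge1-2\kappa\ge1-\delta\ge1/2$.

We have $Z-\mu=\sum_j(2\xi_j-1)\pi_j$ and $\sum_j\pi_j^2\le\kappa\mu$. The moment of order $2d$ of this sum is the same as for fully independent signs. It is at most the corresponding Gaussian moment, so

$$\mathbb E(Z-\mu)^{2d}\le1\cdot3\cdots(2d-1)\,(\kappa\mu)^d\le(d\kappa\mu)^d.$$

Markov's inequality now gives

$$\Pr\{\langle w,x^\xi\rangle<(1-\delta)^2\}\le\Pr\{Z<(1-\delta)\mu\}\le\Big(\frac{d\kappa}{\delta^2\mu}\Big)^d\le2^{-d}\le\frac\delta{4N}.$$

The same bound holds for $\langle v,y^\xi\rangle$ with $v\in\mathcal A$. So the first two conclusions hold together with probability at least $1-\delta/4$.

For the third, note that $x^\xi_I+y^\xi_I=c_I$ and

$$\langle x^\xi,y^\xi\rangle=h\cdot h'+2\sum_{j\in J}\xi_js_jh'_j+2\sum_{j\in J}(1-\xi_j)h_js'_j.$$

This non-negative variable has mean at most $G$. It exceeds $(1+\delta)G$ with probability at most $1/(1+\delta)\le1-\delta/2$. All three conclusions therefore hold with positive probability. $\square$

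**Proof of Theorem 4.** Every returned pair has been checked. It remains to show that some pair is returned whenever there are $x^0\in\mathcal B^*$ and $y^0\in\mathcal A^*$ with $\langle x^0,y^0\rangle<(1-\varepsilon)\beta^3$. Put

$$x=\frac1{(1-\delta)\beta}\circ x^0,\qquad y=\frac1{(1-\delta)\beta}\circ y^0.$$

Since $\varepsilon\ge13\delta$,

$$g=(1-\delta)^{-2}\langle x,y\rangle<(1-\delta)^{-4}(1-\varepsilon)\beta\le\beta.$$

Descend the recursion tree from its root. At each node, take a branch that appends a test for $\mathcal A$ useful for $x$, or a test for $\mathcal B$ useful for $y$. Continue for as long as possible.

Suppose first that this path reaches Step 1, say with the list for $\mathcal A$ full. By Lemma 3,

$$\rho>(1-\delta)\langle M,x\rangle=\langle M,x^0\rangle/\beta.$$

Hence $\rho>0$ and $\langle x^0,\rho^{-1}\circ M\rangle<\beta$. This includes the case $\rho=\infty$, in which the pairing is zero. The linear program of Step 1 therefore gives an accepted pair.

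Otherwise the path ends at a node with no useful admissible test. Apply Lemma 4, and then Lemma 5 with $G=g+4\delta\beta$. Some pair tried in Step 2 lies in $\mathcal B^*\times\mathcal A^*$, and its pairing is at most

$$\frac{(1+\delta)(g+4\delta\beta)}{(1-\delta)^4}<\frac{1-\varepsilon+4\delta}{(1-\delta)^9}\,\beta\le\frac{1-9\delta}{(1-\delta)^9}\,\beta\le\beta.$$

This pair is accepted.

The tree has depth less than $2T$, and each node has at most $2n+2$ children. Each node tries at most $(2n)^{2d}$ pairs or solves one linear program. The weights and tests at a node arise from the input and the parent's data by a bounded number of rounds of comparisons, products, quotients and sums of at most $N$ terms. Binary lengths thus grow by a factor of at most $N^{O(1)}$ per level. The total time is $N^{O(T)}\operatorname{poly}(L)$, and $T=O(\varepsilon^{-4}\log^2(N/\varepsilon))$. $\square$

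## 7 Concluding Remarks

Theorem 1 also gives a test of the strength of a linear relaxation. Generate the minimal solutions of a pure integer system (1) as in [6], and use them as $\mathcal X$ for the same system with all variables continuous. For fixed $\varepsilon$, the time is quasi-polynomial in the input size and the number of these solutions. The algorithm either finds a vertex of the relaxation outside the integer hull, or certifies that the integrality gap is at most $1+\varepsilon$ for every non-negative linear objective.

Three questions are not settled here. First, our bound is useful only when $1/\varepsilon$ is small compared with $t$, so it does not give exact vertex enumeration. Second, the computed $\varepsilon$-generator has at most $|\mathcal E|$ elements, but we do not bound its size in terms of the smallest $\varepsilon$-generator. Third, unless NP has quasi-polynomial algorithms, the best exponent of $\beta$ attainable in quasi-polynomial time for DUAL lies between 2 and 3. We do not know its value.
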